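# Which supermartingales are marginal utilities? The dual domain and the Euler equation for consumption with random endowment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karatzas and Žitković showed that the optimal marginal utility of an agent with bounded random endowment is a multiple of a supermartingale from a class $\mathcal Y^{\mathcal D}$, defined through finitely-additive measures. We ask which supermartingales this class contains, and how many of them are needed. In an arbitrage-free, locally bounded semimartingale market with polyhedral cone constraints, we characterize $\mathcal Y^{\mathcal D}$ by a drift condition involving one predictable convex set of price jumps. Suppose also that the agent consumes in every time-interval and has reasonably elastic utility, and that one martingale density satisfies a moment and local boundedness condition. Then every element of $\mathcal Y^{\mathcal D}$ starting at one is a limit, together with its compensator, of optimal marginal utilities. Moreover, the Euler equation holds for all endowments if and only if the martingale densities, restarted at any positive time, are locally uniformly integrable. We compute the convex set for Itô-process models and for Lévy models with bounded jumps.

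## 1. Introduction

The Euler equation of consumption theory says that discounted marginal utility is a martingale, or at least a local martingale, along an optimal plan; see Hall [Hal78]. It fails when borrowing is prohibited. Marginal utility then acquires a decreasing factor, as shown by He and Pagès [HP93], by El Karoui and Jeanblanc [EJ98], and in semimartingale markets by Mostovyi and Sîrbu [MS20]. The situation is less clear when the agent may borrow and only has to be solvent at the horizon.

Kramkov and Schachermayer [KS99] solved the terminal-wealth problem without endowment, using a dual domain $\mathcal Y$ of supermartingale deflators. They gave an example with jumps in which the dual optimizer is not a local martingale; Larsen and Žitković [LZ07] showed that this cannot happen for continuous prices. To treat bounded random endowments, Cvitanić, Schachermayer and Wang [CSW01] introduced a set $\mathcal D$ of finitely-additive measures. The optimizer in $\mathcal D$ often has a singular part (Larsen, Soner and Žitković [LSZ16]). In a Brownian filtration, however, its regular part is still the terminal value of a local martingale deflator (Gu, Lin and Yang [GLY15]).

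Karatzas and Žitković [KZ03] added intertemporal consumption and cone constraints. They attached a supermartingale $Y^{\mathbb Q}$ to each $\mathbb Q\in\mathcal D$, and found the optimal marginal utility among the multiples of these processes. They described $\mathcal Y$ as the solid hull of their class $\mathcal Y^{\mathcal D}=\{Y^{\mathbb Q}\}$. In Itô-process markets they obtained marginal utility as a local martingale times a nonincreasing process $D$.

This leaves the class itself undetermined. *Which supermartingales lie in $\mathcal Y^{\mathcal D}$, and how much of it is reached by optimal plans as the endowment varies?* We give three answers, for locally bounded prices and under a closedness condition that all polyhedral constraints satisfy.

First, membership in $\mathcal Y^{\mathcal D}$ is a condition on drifts. Mass can escape only along price jumps in a predictable convex set $G$, spanned by the jumps that can wipe out the credit of an agent with strictly positive income.

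Secondly, the whole class is needed. Fix a reasonably elastic utility, let consumption take place in every time-interval, and impose Assumption 3.1 on one martingale density. Then every element of $\mathcal Y^{\mathcal D}$ starting at one is a limit of optimal marginal utilities, with compensators converging in total variation.

Thirdly, under the same hypotheses, the Euler equation holds for every endowment exactly when the martingale densities are locally uniformly integrable away from time zero.

In the Itô-process model of [KZ03], any nontrivial constraint gives $\mathcal Y^{\mathcal D}=\mathcal Y$, and the factor $D$ cannot be dropped. With jumps, the dividing line is not completeness. Let the price be a compensated compound Poisson process, traded without constraints in its own filtration.

- If its jumps are $1$ and $2$, the market is incomplete, but the Euler equation always holds.
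- If they are $-1$ and $1$, then $\mathcal Y^{\mathcal D}=\mathcal Y$.
- If they are uniform on $[1,2]$, the Euler equation can fail, but only at a bounded rate.

The closest results to our first answer are those of Perkowski and Ruf [PR15, Theorem 3.7] and Czichowsky and Schachermayer [CS16, Theorem 2.8]. On a space supporting a Brownian motion, they represent supermartingales by finitely-additive measures and as limits of martingales, respectively. No assets are priced there, whereas the set $G$ comes from the pricing constraints. Drift conditions for deflators appear in Karatzas and Kardaras [KK07]. The behavior of prices when mass escapes is studied, for dominating measures, by Imkeller and Perkowski [IP15]. We take from [CSW01] and [GLY15] the idea that singular mass lives where wealth vanishes. Our third answer is related to the study of weakly compact sets of martingale measures in [Del92], and to the James-type theorem for risk measures in [JST06].

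Section 2 sets up the model and constructs $G$. Section 3 states the main result, Section 4 treats two examples, and Appendix A contains the proof.

## 2. The model

### 2.1. The financial market

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Discounted prices form an $\mathbb R^d$-valued semimartingale $S$. Semimartingales are taken right-continuous with left limits (RCLL). A **portfolio** is a predictable, $S$-integrable process $H$ with values in a closed convex cone $\mathcal K$. We write $hx$ for the scalar product, $H\cdot S$ for the stochastic integral, $\mathcal E$ for the stochastic exponential, and
$$\mathcal K^*=\{k: hk\ge0\text{ for all }h\in\mathcal K\}.$$
Let $\mathcal M$ be the set of probabilities $\mathbb Q\sim\mathbb P$ under which $H\cdot S$ is a supermartingale whenever $H$ is a portfolio and $H\cdot S$ is bounded below.

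**Standing Assumption 2.1.** The process $S$ is locally bounded, $\mathcal M\neq\emptyset$, and $\{H\cdot S: H\text{ a portfolio}\}$ is closed in the semimartingale topology.

Closedness is needed for optional decomposition. It holds for every polyhedral $\mathcal K$, and for every $\mathcal K$ in an Itô-process model with invertible volatility [CS11].

The set $\mathcal Y^{\mathcal M}$ of density processes of measures in $\mathcal M$ ("martingale densities") is stable under countable convex combinations. It is also stable under **pasting**: if it contains $Z$ and $Z'$, it contains $Z_{\cdot\wedge\tau}Z'_{\cdot\vee\tau}/Z'_\tau$ for each stopping time $\tau$.

For $f\in\mathbb L^\infty$, the superhedging price $\pi_t(f)=\operatorname{ess\,sup}_{\mathbb Q\in\mathcal M}\mathbb E_{\mathbb Q}[f|\mathcal F_t]$ has an RCLL version, for which the formula also holds at stopping times. By [FK97, Theorem 4.1],
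$$\pi(f)=\pi_0(f)+H\cdot S-\Psi \tag{2.1}$$
for a portfolio $H$ and an adapted nondecreasing process $\Psi$ with $\Psi_0=0$.

### 2.2. The dual domain

Let $\mathcal D$ be the weak\* closure of $\mathcal M$ in $(\mathbb L^\infty)^*$; it is convex and weak\* compact. For $\mathbb Q\in\mathcal D$, let $L^{\mathbb Q}_t$ be the density of the regular part of $\mathbb Q|_{\mathcal F_t}$, that is, of the largest countably-additive measure it dominates. Let $Y^{\mathbb Q}$ be the right-continuous regularization of the supermartingale $L^{\mathbb Q}$, with $Y_T^{\mathbb Q}=L_T^{\mathbb Q}$, and put $\mathcal Y^{\mathcal D}=\{Y^{\mathbb Q}:\mathbb Q\in\mathcal D\}$.

Then $\mathcal Y^{\mathcal M}\subseteq\mathcal Y^{\mathcal D}\subseteq\mathcal Y$. Here $\mathcal Y$ consists of the adapted RCLL processes $Y\ge0$ with $Y_0\le1$ such that $YX$ is a supermartingale for every nonnegative wealth process $X=x+H\cdot S$. We use three facts from [KZ03, Propositions 2.1 and 2.3].

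- **(P1)** A positive functional on the space $\mathbb L^\infty$ of a finite measure is singular if and only if it vanishes on sets whose complements have arbitrarily small measure.
- **(P2)** We have $Y_t^{\mathbb Q}=L_t^{\mathbb Q}$ a.s. for all $t$ outside a countable subset of $[0,T)$. Also, $\mathbb E[Y^{\mathbb Q}_\rho f]\le\langle\mathbb Q,f\rangle$ for stopping times $\rho$ and $f\in\mathbb L_+^\infty(\mathcal F_\rho)$.
- **(P3)** Regular parts are additive. If the regular parts of a bounded positive sequence have densities converging a.s., the limit is the density of the regular part of every weak\* cluster point.

Let $\lambda$ denote Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Applying (P3) at each date shows that $\mathcal Y^{\mathcal D}$ is convex and closed under convergence in $(\lambda\otimes\mathbb P)$-measure.

### 2.3. The drift of a supermartingale

Let $Y\geq 0$ be a supermartingale, and put $N=Y_-\cdot S+[Y,S]$. Since $\Delta N=Y\Delta S$, the semimartingale $N$ is special. Let $A$ and $B$ be the predictable finite-variation processes, null at zero, for which $Y+A$ and $N+B$ are local martingales. We call $A$ the **compensator** of $Y$.

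Let $\nu^0$ be the compensator of $\sum_i[S^i,S^i]$. A **clock** is a predictable nondecreasing RCLL process $\nu$, null at zero, with $d\nu^0\ll d\nu$. Unless another measure is named, "a.e." refers to $d\nu\otimes\mathbb P$. Enlarging the clock if necessary, we write
$$dA=a\,d\nu,\qquad dB=b\,d\nu .$$
For $X=X_0+H\cdot S$, integration by parts gives
$$YX=Y_0X_0+X_-\cdot Y+H\cdot N. \tag{2.2}$$
Thus $YX$ has drift rate $-(X_-a+Hb)$ on each of the sets $\{|H|\le n\}$. In particular, $a=0$ and $b\in\mathcal K^*$ when $Y\in\mathcal Y^{\mathcal M}$.

For a compact convex set $G\subseteq\mathbb R^d$, possibly empty, define the closed convex cone
$$\mathcal C(G)=(\{0\}\times\mathcal K^*)\cup\{(\alpha,\alpha x+k):\alpha>0,\ x\in G,\ k\in\mathcal K^*\}.$$
By separation, $(a,b)\in\mathcal C(G)$ if and only if
$$va+hb\ge0\quad\text{whenever } v\in\mathbb R,\ h\in\mathcal K,\text{ and } v+hx\ge0\text{ on }G. \tag{2.3}$$
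By perturbation and scaling, it suffices to test pairs with $v=\pm1$, with $h$ in a fixed countable dense subset of $\mathcal K$, and with $v+hx>0$ on $G$.

### 2.4. Borrowing limits and the set $G$

An **income** is a bounded progressively measurable process $e$ that is strictly positive $(\lambda\otimes\mathbb P)$-a.e. Its **borrowing limit** is the bounded, nonnegative RCLL process
$$R^e_t=-\pi_t\Big(-\int_{[t,T]}e\,d\lambda\Big).$$
This is the largest debt that can surely be repaid from $e$, the natural debt limit of Aiyagari [Aiy94]. By (2.1) there is a portfolio $H^e$ with
$$-R^e_-+H^e\Delta S\ge-R^e. \tag{2.4}$$

Let $F^e_t(dx,dr)\,d\nu_t$ be the compensator of the random measure $\sum_t\mathbf 1_{\{\Delta S_t\ne0\}}\delta_{(t,\Delta S_t,R^e_t)}$; see [JS03, Chapter II]. Define the compact sets
$$\Sigma^e_t=\{(0,R^e_{t-})\}\cup\operatorname{supp}F^e_t,\qquad G_t^e=\operatorname{conv}\{x:(x,0)\in\Sigma^e_t\},$$
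and the predictable set $\Gamma^e=\{t>0:R^e_{t-}=0\}$. So $G^e$ is the convex hull of the price moves that can leave the agent with no credit. Where $F^e=0$, we have $G^e=\{0\}$ on $\Gamma^e$ and $G^e=\emptyset$ elsewhere. Compactness gives
$$v+hx>0\text{ on }G^e_t\quad\Longrightarrow\quad v+hx+nr\ge0\text{ on }\Sigma^e_t\text{ for some }n\in\mathbb N. \tag{2.5}$$

For fixed $(v,h,n)$, the last inequality defines a predictable set. Hence the support function of $G^e$ is predictable. Enlarging the clock multiplies $a$, $b$ and $F^e$ by one predictable factor, so the condition "$(a,b)\in\mathcal C(G^e)$ a.e." does not depend on the clock. Also, $R^e$ and $G^e$ depend on $\mathbb P$ only through its null sets.

**Lemma 2.2.** *There is an income $e^*$ such that, for every income $e$ and every clock, $G^e\subseteq G^{e^*}$ a.e., and $R_0^e=0$ implies $R_0^{e^*}=0$.*

*Proof.* Write $e\preceq e'$ if $e\le ne'$ for some $n$. In that case $R^e\le nR^{e'}$, so $\Gamma^e\supseteq\Gamma^{e'}$. The joint kernel of $(\Delta S,R^e,R^{e'})$ has compact support in $\{0\le r\le nr'\}$, and projecting it gives $G^e\supseteq G^{e'}$ a.e.

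Every sequence $(e_k)$ of incomes has a lower bound for $\preceq$. Indeed, choose $n_k$ with $(\lambda\otimes\mathbb P)[n_ke_k<1]<2^{-k}$, and take $1\wedge\inf_kn_ke_k$. Consequently, countably many bounded functionals that increase as $e$ decreases have a common maximizer, below which they are constant. Apply this to:

- the indicator of $\{R_0^e=0\}$;
- $\mathbb P[\Gamma^e\text{ meets }(p,q)]$, for rational $p<q$;
- the integrals of $\arctan\sup_{x\in G^e}hx$, for rational $h$, against a finite measure equivalent to $d\nu^0\otimes\mathbb P$.

We obtain an income $e'$ such that every $e\preceq e'$ satisfies $G^e=G^{e'}$ $(d\nu^0\otimes\mathbb P)$-a.e., and $\Gamma^e$ has a.s. the same closure as $\Gamma^{e'}$.

A positive time in this closure belongs to $\Gamma^{e'}$ or is a jump time of $R^{e'}$. Exhaust these jumps by stopping times $\tau_k$, and let $e^*\preceq e'$ maximize all the probabilities $\mathbb P[\tau_k\in\Gamma^e]$. For $e\preceq e^*$, the sets $\Gamma^e$ and $\Gamma^{e^*}$ are then indistinguishable. Since $F^e=0$ where $d\nu^0/d\nu=0$, we get $G^e=G^{e^*}$ a.e. for every clock. For general $e$, apply this to $e\wedge e^*$. ∎

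From now on, $R$, $\Gamma$ and $G$ refer to $e^*$.

**Remark 1.** Let $F^S$ be the $x$-marginal of $F^e$, which is the jump kernel of $S$, and put $\bar G=\operatorname{conv}(\{0\}\cup\operatorname{supp}F^S)$. Every $Y\in\mathcal Y$ satisfies $(a,b)\in\mathcal C(\bar G)$ a.e. Otherwise, (2.3) gives $h\in\mathcal K$ and a non-null predictable set $\Lambda$ where $1+hx>0$ on $\bar G$ and $a+hb<0$. Then $X=\mathcal E(h\mathbf 1_\Lambda\cdot S)$ is a positive wealth process, and $YX$ has positive drift on $\Lambda$.

## 3. The optimization problem

### 3.1. The preference structure

Let $\mu$ be a probability measure on $[0,T]$, diffuse on $[0,T)$, that *charges every open subinterval*. Put $\mathbb T=[0,T]$ if $\mu(\{T\})>0$, and $\mathbb T=[0,T)$ otherwise.

Let $U:(0,\infty)\to\mathbb R$ be increasing, strictly concave and $C^1$, with $U'(0+)=\infty$, $U'(\infty)=0$ and $U(\infty)>0$. We assume reasonable elasticity: $\limsup_{x\to\infty}xU'(x)/U(x)<1$. Put $V(y)=\sup_x[U(x)-xy]$ and $I=-V'=(U')^{-1}$. There are constants $p,C>0$ and, for each $\gamma>0$, a constant $C_\gamma$, such that
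$$V(y)\le C(1+y^{-p}),\qquad 0\le yI(y/2)\le CV(y)+C_\gamma+\gamma y. \tag{3.1}$$
For small $y$ this follows from [KS99, Lemma 6.3]. For large $y$ it follows from $I(\infty)=0$.

An **endowment** is a random variable $\xi$, bounded above and away from zero. It stands for positive initial wealth plus total income; the problem of [KZ03] depends on these only through their sum. A progressively measurable plan $c\ge0$ can be financed from $\xi$ if and only if
$$\mathbb E_{\mathbb Q}\int c\,d\mu\le\mathbb E_{\mathbb Q}[\xi]\quad\text{for all }\mathbb Q\in\mathcal M. \tag{3.2}$$
The agent maximizes $\mathbb E\int U(c)\,d\mu$ over such plans.

**Assumption 3.1.** There is $Z^0\in\mathcal Y^{\mathcal M}$ with $\mathbb E[(Z_T^0)^{-p}]<\infty$, for $p$ as in (3.1), such that $\Theta_t=Z^0_t+\mathbb E[(Z^0_T)^{-p}|\mathcal F_t]$ is locally bounded.

This holds whenever $\mathbb P\in\mathcal M$, and in Brownian models with bounded market price of risk. It makes the value of the problem finite.

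By [KZ03, Theorem 3.10(v)], there is then a unique optimal plan $\hat c$, and $U'(\hat c)=yY^{\hat{\mathbb Q}}$ holds $(\mu\otimes\mathbb P)$-a.e. for some $y>0$ and $\hat{\mathbb Q}\in\mathcal D$. We use no other part of that theorem. The **optimal marginal utility** $\hat Y=yY^{\hat{\mathbb Q}}$ is uniquely determined on $\mathbb T$. We say that the **Euler equation holds** if $\hat Y$ is a local martingale on $\mathbb T$, meaning that its compensator $\hat A$ vanishes there.

### 3.2. The main result

**Theorem 3.2.** *Under Standing Assumption 2.1, with $\mu$ and $U$ as above, the following assertions hold.*

*(i) A nonnegative supermartingale $Y$ with $Y_0\le1$ belongs to $\mathcal Y^{\mathcal D}$ if and only if*
$$(1-Y_0)R_0=0\qquad\text{and}\qquad(a,b)\in\mathcal C(G)\quad\text{a.e.} \tag{3.3}$$

*(ii) Let Assumption 3.1 hold. For every $Y\in\mathcal Y^{\mathcal D}$ with $Y_0=1$, there are endowments $\xi_n$ whose optimal marginal utilities $\hat Y^n$ satisfy*
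$$\sup_{t\in\mathbb T}|\hat Y^n_t-Y_t|+\int_{\mathbb T}|d(\hat A^n-A)|\longrightarrow0\quad\text{in probability.} \tag{3.4}$$

*(iii) The following are equivalent:*

- *(a) Every element of $\mathcal Y^{\mathcal D}$ is a local martingale on $\mathbb T$.*
- *(b) For every clock, $G=\emptyset$ a.e. on $\mathbb T$.*
- *(c) For each $s\in(0,T)$ there are stopping times $\sigma_n\in[s,T]$, with $\mathbb P[\sigma_n\ge t]\to1$ for all $t\in\mathbb T$, such that each family $\{Z_{\sigma_n}/Z_s:Z\in\mathcal Y^{\mathcal M}\}$ is uniformly integrable.*

*Under Assumption 3.1, they are also equivalent to:*

- *(d) The Euler equation holds for every endowment.*

**Remark 2.** By (i), $\hat Y/\hat Y_0\in\mathcal Y^{\mathcal D}$ for every endowment, and (ii) is the converse up to closure. The closure cannot be omitted. A deterministic process that is not constant on $\mathbb T$ is never an optimal marginal utility, because averaging the corresponding plan over time improves it.

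## 4. Examples

### 4.1. The Itô-process model

Let the filtration be generated by an $n$-dimensional Brownian motion $W$, and let $dS=\sigma\,(dW+\theta\,dt)$ satisfy Standing Assumption 2.1. Here $\theta$ is bounded and predictable, and the predictable $d\times n$ matrix $\sigma$ may degenerate. Assumption 3.1 holds with $Z^0=\mathcal E(-\theta\cdot W)$.

The elements of $\mathcal Y^{\mathcal M}$ are the positive martingales $\mathcal E((u-\theta)\cdot W)$ with $\sigma u\in-\mathcal K^*$. A nonzero value of $u$ is available exactly on the predictable set
$$J=\{(t,\omega):\sigma_t^{\top}\mathcal K\ne\mathbb R^n\}.$$
Let $\bar J\subseteq[0,T]$ be the closed support of the random measure $\mathbf 1_J\,dt$.

**Proposition 4.1.** *The class $\mathcal Y^{\mathcal D}$ consists of those $Y\in\mathcal Y$ for which $(1-Y_0)\delta_0+dA$ is carried by $\bar J$.*

*Proof.* Put $R_{0-}=R_0$. By Theorem 3.2(i) and Remark 1, it is enough to prove that $\{R_-=0\}=\bar J$. For rational $q\in[0,T)$, let $\rho_q=\inf\{t>q:\int_q^t\mathbf 1_J\,ds>0\}$, with $\inf\emptyset=\infty$.

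Choose a predictable $u$ with $\sigma u\in-\mathcal K^*$ and $|u|=\mathbf 1_J\mathbf 1_{(q,T]}$. As $k\to\infty$, the densities $\mathcal E((ku-\theta)\cdot W)$ converge $(\lambda\otimes\mathbb P)$-a.e. to $Z^0\mathbf 1_{[0,\rho_q)}$, which therefore lies in $\mathcal Y^{\mathcal D}$. For $q>0$, its compensator jumps at the predictable time $\rho_q$. So $R_{\rho_q-}=0$ on $\{\rho_q<\infty\}$. These times are dense in $\bar J$. The set $\{R_-=0\}$ is closed, because $R\ge R_-$ by (2.4). Hence it contains $\bar J$.

Conversely, all the ratios $Z/Z_q$, $Z\in\mathcal Y^{\mathcal M}$, agree on $[q,\rho_q)$. On this interval,
$$R_t\ge\mathbb E_{\mathbb Q^0}\Big[\int_{[t,\rho_q)}e^*d\lambda\,\Big|\,\mathcal F_t\Big],\qquad d\mathbb Q^0=Z_T^0\,d\mathbb P .$$
The right-hand side is continuous and strictly positive there. Thus $R_->0$ off $\bar J$. ∎

So the Euler equation holds for all endowments if and only if $J$ is $(dt\otimes\mathbb P)$-null. In the model of [KZ03, Section 4.1], $\sigma$ is invertible, and any $\mathcal K\ne\mathbb R^d$ gives $\mathcal Y^{\mathcal D}=\mathcal Y$. By (3.4), some endowments then make marginal utility jump down at a prescribed date in $(0,T)$ with positive probability. Others give its compensator a singular continuous part.

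### 4.2. Lévy models

Let $S$ be a Lévy process with bounded jumps, in its own filtration, and let $\mathcal K$ be polyhedral. Write $S$ as the sum of a drift $\beta t$, a Brownian part $\sigma W$ with $\sigma$ injective, and compensated jumps with Lévy measure $\Pi$. We assume $\beta\in-\mathcal K^*$, so that $\mathbb P\in\mathcal M$. The set $G$ is the same under any equivalent measure.

Let $\mathsf E$ be the support of $\Pi$ in $\mathbb R^d$, and let $\mathsf E'$ be its set of accumulation points. Consider the following condition on vectors $u$ and finite positive measures $m$ on $\mathsf E$:
$$\sigma u+\int x\,m(dx)\in-\mathcal K^*\quad\Longrightarrow\quad u=0\text{ and }m=0. \tag{4.1}$$

**Proposition 4.2.** *If (4.1) fails, then $\mathcal Y^{\mathcal D}=\mathcal Y$. If (4.1) holds, then $R_0>0$, $\Gamma=\emptyset$, and $G=\operatorname{conv}\mathsf E'$ for the clock $\nu_t=t$. In particular, the Euler equation holds for every endowment if and only if (4.1) holds and $\mathsf E$ is finite.*

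*Proof.* A measure in $\mathcal M$ is described by predictable Girsanov parameters $u$ and $y(x)>0$ satisfying
$$\beta+\sigma u+\int x(y-1)\,d\Pi\in-\mathcal K^*. \tag{4.2}$$

*Suppose that (4.1) fails.* We construct constant parameters $(u_k,y_k)$ satisfying (4.2), for which the numbers
$$\mathfrak h_k=\tfrac18|u_k|^2+\tfrac12\int(\sqrt{y_k}-1)^2d\Pi$$
are finite and tend to infinity.

If $\Pi$ is infinite, take disjoint sets $E_0,\dots,E_d$, bounded away from zero, with $\Pi(E_i)\ge k$. Choose $\alpha_i$ with $\max|\alpha_i|=1/2$ and $\sum\alpha_i\int_{E_i}x\,d\Pi=0$. Put $u_k=0$ and $y_k=1+\sum\alpha_i\mathbf 1_{E_i}$.

If $\Pi$ is finite, let $(u,m)$ violate (4.1). By Carathéodory's theorem we may take $m=\sum m_i\delta_{x_i}$ finitely supported. Put $u_k=ku$ and
$$y_k=1+k\sum m_i\mathbf 1_{E_i}/\Pi(E_i)+\phi,$$
where $E_i$ is a small ball around $x_i$. The set $\{\int x\phi\,d\Pi:|\phi|\le1/2\}$ is a neighborhood of zero in the span of $\mathsf E$. For small enough balls, we can therefore choose $|\phi|\le1/2$ so that $\int x(y_k-1)\,d\Pi=k\int x\,dm$.

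Use these parameters from a time $s\in(0,T)$ onward. The resulting densities satisfy $\mathbb E\sqrt{Z_t^k}=e^{-\mathfrak h_k(t-s)}$ for $t\ge s$, so $\mathbf 1_{[0,s)}\in\mathcal Y^{\mathcal D}$. By (3.3), $R_{s-}=0$. Hence $R=0$ on $[0,T)$ and $G=\bar G$. Remark 1 gives $\mathcal Y^{\mathcal D}=\mathcal Y$.

*Suppose that (4.1) holds.* Then $0\notin\mathsf E$, so $\Pi$ is finite. Moreover, $|u|+\int y\,d\Pi$ is bounded on the solutions of (4.2), since a normalized unbounded sequence would have a limit point violating (4.1).

Let $\Omega_t$ be the event of no jump in $(t,T]$. On $\Omega_t$, each $Z_T/Z_t$ is at least a fixed positive multiple of $\mathcal E(\int_tu\,dW)_T$. The reciprocal of this exponential has uniformly bounded conditional mean. The Cauchy–Schwarz inequality gives a constant $\kappa>0$ such that, for all $k$,
$$R_t\ge\kappa\,\mathbb E\big[\sqrt{e^*_T}\,\mathbf 1_{\Omega_t}\big|\mathcal F_t\big]^2\ge\frac\kappa k\Big(\big(\mathbb P[\Omega_0]-\mathbb P[e^*_T<1/k\,|\mathcal F_t]\big)^+\Big)^2 .$$
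By Doob's inequality, $\inf_tR_t>0$ a.s. Thus $R_0>0$ and $\Gamma=\emptyset$.

Let $x$ be isolated in $\mathsf E$. By predictable representation, $R$ agrees on $\{\Delta S=x\}$ with a predictable process, which must be positive a.e. Hence $(x,0)\notin\Sigma^{e^*}$, and $G\subseteq\operatorname{conv}\mathsf E'$.

For the reverse inclusion, let $(x_j)$ be a sequence in $\mathsf E'$ that clusters at every point of $\mathsf E'$. Choose sets $E_j$ within distance $1/j$ of $x_j$, with $0<\Pi(E_j)<2^{-j}$. The function $\varphi(x)=1\wedge\inf\{1/j:x\in E_j\}$ is positive $\Pi$-a.e. Let $e_t$ be the smallest value of $\varphi$ over the jumps up to time $t$, with $e_t=1$ before the first jump. Then $e$ is an income and $R^e\le(1+T)e$. Therefore $\mathsf E'\times\{0\}\subseteq\Sigma^e$, and $\mathsf E'\subseteq G^e\subseteq G$. ∎

The three examples in the Introduction have $d=1$, $\mathcal K=\mathbb R$ and no Brownian part. For jumps uniform on $[1,2]$, the inclusion in (3.3) reads $a\le b\le2a$. Since $N=\sum Y\Delta S-(\int x\,d\Pi)\int Y_-\,dt$, we also have $b\le Y_-\int x\,d\Pi$. So the rate $a/Y_-$ never exceeds $\int x\,d\Pi$, whatever the utility and the endowment.

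## Appendix A. Proof of the main theorem

### A.1. Regular parts on the product space

Finitely-additive measures on $[0,T]\times\Omega$ were used for consumption problems in [Zit05]. We need their relation to $Y^{\mathbb Q}$.

**Lemma A.1.** *Let $m$ be a finite measure on $[0,T]$, diffuse on $[0,T)$, and let $\mathbb Q\in\mathcal D$. For bounded progressively measurable $c$, put $\ell_{\mathbb Q}(c)=\langle\mathbb Q,\int c\,dm\rangle$.*

*(a) The regular part of $\ell_{\mathbb Q}$ has density $Y^{\mathbb Q}$ with respect to $m\otimes\mathbb P$.*

*(b) There is a bounded progressively measurable $e$, positive $(m\otimes\mathbb P)$-a.e., such that $\ell_{\mathbb Q}(c)=\mathbb E\int Y^{\mathbb Q}c\,dm$ whenever $|c|\le e$.*

*(c) $Y^{\mathbb Q}$ is the $(m\otimes\mathbb P)$-a.e. limit of a sequence in $\mathcal Y^{\mathcal M}$.*

*Proof.* (a) Let $\tilde Y$ be the density in question. Partition $[0,T]$ into intervals $J=[s,t)$ and the set $J=\{T\}$, for which we put $s=t=T$. For $c\ge0$, (P2) gives $\langle\mathbb Q,\int_Jc\,dm\rangle\ge\mathbb E[Y_t^{\mathbb Q}\int_Jc\,dm]$. Sum over $J$, let the mesh tend to zero, and use Fatou's lemma. This yields $\ell_{\mathbb Q}(c)\ge\mathbb E\int Y^{\mathbb Q}c\,dm$, so $\tilde Y\ge Y^{\mathbb Q}$.

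The measure $E\mapsto\mathbb E[\mathbf 1_E\int_J\tilde Y\,dm]$ on $\mathcal F_s$ is dominated by $m(J)\mathbb Q$. Its mass is therefore at most $m(J)\mathbb E[L_s^{\mathbb Q}]$. The function $s\mapsto\mathbb E[L_s^{\mathbb Q}]$ is monotone, so summing and refining gives $\mathbb E\int\tilde Y\,dm\le\mathbb E\int Y^{\mathbb Q}dm$.

(b) By (P1), the singular part vanishes on sets $\Lambda_k$ whose union has full measure. Take $e=\sum2^{-k}\mathbf 1_{\Lambda_k}$.

(c) Let a net in $\mathcal M$, with densities $Z^\alpha$, converge to $\mathbb Q$. By (b), $eZ^\alpha\to eY^{\mathbb Q}$ weakly in $\mathbb L^1(m\otimes\mathbb P)$. Apply Mazur's theorem and pass to a subsequence. ∎

### A.2. Necessity of the drift condition

**Proposition A.2.** *Every $Y=Y^{\mathbb Q}\in\mathcal Y^{\mathcal D}$ satisfies (3.3).*

*Proof.* Take $e$ from Lemma A.1(b), with $m=\lambda$. By Lemma 2.2, it suffices to prove (3.3) with $R^e$ and $G^e$ in place of $R$ and $G$. Let $\mathcal T$ be the set of dates at which $Y_t=L_t^{\mathbb Q}$ a.s.

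*Step 1.* We show that, for stopping times $\rho$ and $n\in\mathbb N$,
$$\mathbb E[Y_\rho f]\le\langle\mathbb Q,f\rangle\qquad\text{if }f\in\mathbb L^\infty(\mathcal F_\rho)\text{ and }f\ge-nR^e_\rho. \tag{A.1}$$
Inequalities between expectations of bounded variables pass from $\mathcal M$ to $\mathcal D$. So, for $E\in\mathcal F_t$,
$$\langle\mathbb Q,R^e_t\mathbf 1_E\rangle\le\ell_{\mathbb Q}(\mathbf 1_E\mathbf 1_{[t,T]}e)=\mathbb E\Big[\mathbf 1_E\int_{[t,T]}Ye\,d\lambda\Big].$$
The right-hand side tends to zero with $\mathbb P[E]$. By (P1), the singular part of $\mathbb Q|_{\mathcal F_t}$ vanishes on $R^e_t$. Hence $\langle\mathbb Q,R_t^e\mathbf 1_E\rangle=\mathbb E[Y_tR_t^e\mathbf 1_E]$ for $t\in\mathcal T$.

Let $\rho_j\downarrow\rho$ uniformly, where the stopping times $\rho_j$ take finitely many values in $\mathcal T$. The process $R^e+\int_0^\cdot e\,dt$ is a submartingale under every measure in $\mathcal M$. Therefore
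$$\langle\mathbb Q,R^e_\rho\rangle\le\mathbb E[Y_{\rho_j}R^e_{\rho_j}]+\|e\|_\infty\|\rho_j-\rho\|_\infty\longrightarrow\mathbb E[Y_\rho R^e_\rho].$$
Now apply (P2) to $f+nR^e_\rho$ to obtain (A.1). The choice $\rho=0$, $f=-R_0^e$ gives $(1-Y_0)R_0^e=0$.

*Step 2.* Let $\Phi$ be bounded, adapted and RCLL, and let $H$ be a portfolio. We claim that
$$\Phi_-+H\Delta S\ge-nR^e\text{ on }(0,T]\quad\Longrightarrow\quad\Phi_-a+Hb\ge0\text{ a.e.} \tag{A.2}$$
Fix $\varepsilon>0$ and $s\in\mathcal T$, and put
$$X_t=\Phi_s+\varepsilon+\int_s^tH\,dS,\qquad\tau=\inf\{t>s:|X_t-\Phi_t-\varepsilon|>\varepsilon\}\wedge T.$$
On $(s,\tau]$ we have $\Phi_-\le X_-\le\Phi_-+2\varepsilon$, and hence $X\ge-nR^e$.

Take $s\le u<t$ with $u\in\mathcal T$, and $E\in\mathcal F_u$ contained in $\{u<\tau\}$. By (A.1) and the definition of $\mathcal M$,
$$\mathbb E[Y_{t\wedge\tau}(X_{t\wedge\tau}\wedge j)\mathbf 1_E]\le\langle\mathbb Q,(X_{t\wedge\tau}\wedge j)\mathbf 1_E\rangle\le\langle\mathbb Q,X_u\mathbf 1_E\rangle .$$
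Intersect $E$ with sets, of probability tending to one, on which the singular part of $\mathbb Q|_{\mathcal F_u}$ vanishes. Then let $j\to\infty$. We get $\mathbb E[(YX)_{t\wedge\tau}\mathbf 1_E]\le\mathbb E[Y_uX_u\mathbf 1_E]$.

By right-continuity, $(YX)_{\cdot\wedge\tau}$ is a supermartingale on $[s,T]$. By (2.2),
$$(\Phi_-+2\varepsilon)a+Hb\ge X_-a+Hb\ge0\quad\text{a.e. on }(s,\tau].$$
Since $H\cdot S-\Phi$ has left limits, these intervals cover $(0,T]$ as $s$ runs through a countable dense subset of $\mathcal T$. Let $\varepsilon\downarrow0$.

*Step 3.* By (2.3) and (2.5), it remains to show the following. For fixed $v=\pm1$, $h\in\mathcal K$ and $n\in\mathbb N$, we have $va+hb\ge0$ a.e. on the predictable set
$$\Lambda=\{v+hx+nr\ge0\text{ on }\Sigma^e\}.$$
By the definition of the compensator, $v+h\Delta S\ge-nR^e$ on $\Lambda\cap\{\Delta S\ne0\}$, up to evanescence.

If $v=1$, apply (A.2) with $\Phi=1$ and $H=h\mathbf 1_\Lambda$.

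If $v=-1$, take $\Phi=-R^e$ and $H=R^e_-h\mathbf 1_\Lambda+H^e\mathbf 1_{\Lambda^c}$. On $\Lambda\cap\{\Delta S\ne0\}$ we have $\Phi_-+H\Delta S\ge-n\|R^e\|_\infty R^e$. Elsewhere $H\Delta S=H^e\Delta S$, and (2.4) applies. So (A.2) gives $R^e_-(-a+hb)\ge0$ a.e. on $\Lambda$. Finally, $R^e_-\ge1/n$ on $\Lambda$, because $(0,R^e_-)\in\Sigma^e$. ∎

### A.3. Sufficiency of the drift condition

**Lemma A.3.** *Let $Y\ge0$ be a supermartingale with $(a,b)\in\mathcal C(G)$ a.e. Let $m$ be as in Lemma A.1, let $f$ be bounded and progressively measurable, and put $X_t=\pi_t(\int_{[t,T]}f\,dm)$. Suppose either that $f\ge0$, or that $X\ge-R$ and $Y$ is of class (D). Then, for every stopping time $\tau$,*
$$\mathbb E\Big[\int_{[\tau,T]}Yf\,dm\,\Big|\,\mathcal F_\tau\Big]\le Y_\tau X_\tau .$$

*Proof.* By (2.1), $X=X_0+H\cdot S-\Psi-\int_{[0,\cdot)}f\,dm$, and the last term is continuous. In both cases $X_-+H\Delta S\ge X\ge-R$ and $X_-\ge-R_-$. Thus $X_-+Hx+r\ge0$ on $\Sigma^{e^*}$, and $X_-+Hx\ge0$ on $G$, a.e. By (2.3), $X_-a+Hb\ge0$ a.e. Hence
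$$YX+\int_{[0,\cdot)}Yf\,dm+\int_0^\cdot Y\,d\Psi=Y_0X_0+X_-\cdot Y+H\cdot N$$
is a $\sigma$-supermartingale. In both cases it is bounded below by a martingale. A nonnegative $\sigma$-supermartingale with integrable initial value is a supermartingale [Kal04, Proposition 3.1], so this process is a supermartingale. Compare its values at $\tau$ and $T$, using $X_T=f_T\,m(\{T\})$. ∎

**Proposition A.4.** *A nonnegative supermartingale with $Y_0\le1$ that satisfies (3.3) belongs to $\mathcal Y^{\mathcal D}$.*

*Proof.* Suppose first that $Y$ is of class (D). For bounded progressively measurable $c\ge0$, apply Lemma A.3 with $m=\lambda$ and $f=c-e^*$; note that $X\ge-R$. Either $Y_0=1$, or $X_0\ge-R_0=0$. In both cases,
$$\mathbb E\int Y(c-e^*)\,d\lambda\le Y_0X_0\le X_0=\max_{\mathbb Q\in\mathcal D}\ell_{\mathbb Q}(c-e^*).$$
Since $\mathcal D$ is compact and convex, the minimax theorem gives a single $\mathbb Q\in\mathcal D$ with $\mathbb E\int Y(c-e^*)\,d\lambda\le\ell_{\mathbb Q}(c-e^*)$ for all such $c$.

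Scaling $c$ shows that the functional $c\mapsto\ell_{\mathbb Q}(c)-\mathbb E\int Yc\,d\lambda$ is positive. Taking $c=0$ shows that it vanishes on $e^*>0$, so it is singular by (P1). Lemma A.1(a) now gives $Y=Y^{\mathbb Q}$.

In general, put $\rho_n=\inf\{t:Y_t>n\}\wedge T$ and fix $Z\in\mathcal Y^{\mathcal M}$. The supermartingales $Y_{\cdot\wedge\rho_n}Z_{\cdot\vee\rho_n}/Z_{\rho_n}$ are of class (D). They satisfy (3.3), because their drift after $\rho_n$ lies in $\{0\}\times\mathcal K^*$. They converge to $Y$, and $\mathcal Y^{\mathcal D}$ is closed. ∎

Propositions A.2 and A.4 prove assertion (i).

### A.4. Construction of the endowments

We prove (ii). The idea is to add to $Y$ a small martingale that is very large wherever mass escapes. Consumption is then negligible there, and the escaping mass does not affect the budget.

*Step 1: reduction.* Convergence in (3.4) is metrizable, so we may replace $Y$ by approximations in that sense. Mixing $Y$ with a small multiple of $Z^0$, we assume $Y>0$. By Lemma A.1(c), with $m=\mu+\delta_T$, there are $Z^k\in\mathcal Y^{\mathcal M}$, $k\geq 1$, converging to $Y$ $(m\otimes\mathbb P)$-a.e. The set $\mathcal T$ of dates at which they converge a.s. is dense and contains $T$.

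For $\delta\in\mathcal T\cap(0,T)$, replace $Y$ by $Z^0_{\cdot\wedge\delta}Y_{\cdot\vee\delta}/Y_\delta$, and do the same to each $Z^k$. The new compensator is $(Z_\delta^0/Y_\delta)(A_{\cdot\vee\delta}-A_\delta)$. Since $Y_0=1$, the new process tends to $Y$ in the sense of (3.4) as $\delta\downarrow0$. So we assume that $Y=Z^k=Z^0$ on $[0,\delta]$.

*Step 2: localization.* Take increasing stopping times $\tau_n$ with $\mathbb P[\tau_n=T]\to1$, such that $\Theta$ is bounded on $[0,\tau_n]$. By Komlós's lemma, we may pass to forward convex combinations for which $Z^k_{\tau_n}\to\eta_n$ a.s., for every $n$.

Fix $n$, and let $\rho_j\downarrow\tau_n$ be stopping times with finitely many values in $\mathcal T$. Conditional Fatou gives $\eta_n\ge\mathbb E[Y_{\rho_j}|\mathcal F_{\tau_n}]$, hence $\eta_n\ge Y_{\tau_n}$. For $l>n$, it also gives
$$\mathbb E[\eta_l;\rho_j\le\tau_l]\le\mathbb E[Y_{\rho_j}]\le\mathbb E[Y_{\tau_n}].$$
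Letting $j\to\infty$, we obtain
$$\mathbb E[\eta_l]\le\mathbb E[Y_{\tau_n}]+\mathbb E[\eta_n;\tau_l=\tau_n<T].$$
Let $l\to\infty$ and then $n\to\infty$. It follows that $\mathbb E[\eta_l-Y_{\tau_l}]\to0$. Given $\varepsilon>0$, we can therefore fix $\tau=\tau_n$ and $\eta=\eta_n$ with
$$\mathbb P[\tau<T]<\varepsilon,\qquad\eta\ge Y_\tau,\qquad\mathbb E[\eta-Y_\tau]<\varepsilon. \tag{A.3}$$

*Step 3: the added martingale.* Define a finite measure on $[0,\tau]$ by $\mathbf m(f)=\mathbb E[\int_{[0,\tau)}f\,d\mu+f_\tau]$. Let $\bar Y$ equal $Y$ before $\tau$, and $\eta$ at $\tau$. Then $Z^k\to\bar Y$ $\mathbf m$-a.e., and $\mathbf m(Z^k)\le2$.

We use the Kadec–Pełczyński splitting argument. By bounded convergence at each fixed truncation level, we may pass to a subsequence with $Z^k\wedge4^k\to\bar Y$ in $\mathbb L^1(\mathbf m)$. Put
$$Z'=\sum_{k\ge0}2^{-k-1}Z^k\in\mathcal Y^{\mathcal M}.$$
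On $\{Z^k>4^k\}$ we have $Z'>2^{k-1}$. Consequently,
$$\mathbf m(Z^kf)\to\mathbf m(\bar Yf)\quad\text{if $f$ is bounded and }\lim_{M\to\infty}\|f\mathbf 1_{\{Z'>M\}}\|_\infty=0. \tag{A.4}$$
Since $(Z^0)^{-p}\le\Theta$, the process $Z'\ge Z^0/2$ is bounded away from zero on $[0,\tau]$. Put $\zeta=\eta+\varepsilon Z'_\tau$.

*Step 4: continuation after $\tau$.* Write $\mathbb E_\tau$ for $\mathbb E[\,\cdot\,|\mathcal F_\tau]$, and $\int_\tau g$ for $\int_{[\tau,T]}g\,d\mu$. Let $\mathcal H$ be the closure, in $(\mu\otimes\mathbb P)$-measure on $[\tau,T]$, of $\{\zeta Z/Z_\tau:Z\in\mathcal Y^{\mathcal M}\}$. By pasting, $\mathcal H$ is convex and stable under switching between its elements on sets in $\mathcal F_\tau$. By Fatou's lemma, $\mathbb E_\tau\int_\tau g\le\zeta$ for $g\in\mathcal H$.

The element $g^0=\zeta Z^0/Z^0_\tau$ dominates $\varepsilon Z^0/2$. By (3.1) and the bound on $\Theta_\tau$, the variable $\mathbb E_\tau\int_\tau V(g^0)$ is bounded above. The second part of (3.1) makes the negative parts of $V(g)$, $g\in\mathcal H$, uniformly integrable. Komlós's lemma therefore yields a minimizer $\check Y$ of $\mathbb E\int_\tau V(g)$ over $\mathcal H$. By switching, it also minimizes the conditional expectation.

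We use the variational argument of [KS99]. For $0<g\in\mathcal H$ and $0<s\le1/2$, put $g_s=\check Y+s(g-\check Y)$. Minimality and convexity give
$$\mathbb E\int_\tau gI(g_s)\le\mathbb E\int_\tau\check YI(g_s).$$
The last integrand is dominated by $\check YI(\check Y/2)\mathbf 1_{\{\check Y>0\}}$, which is integrable by (3.1). Letting $s\downarrow0$ shows that $\check Y>0$ and $\mathbb E\int_\tau gI(\check Y)\le\mathbb E\int_\tau\check YI(\check Y)$. Switching between $g$ and $\check Y$ gives
$$\mathbb E_\tau\int_\tau\frac Z{Z_\tau}I(\check Y)\ \le\ w:=\frac1\zeta\,\mathbb E_\tau\int_\tau\check YI(\check Y),\qquad Z\in\mathcal Y^{\mathcal M}. \tag{A.5}$$
By (3.1) and comparison with $g^0$, for each $\gamma>0$ there is a constant $C'_\gamma$ such that
$$w\le C'_\gamma/\zeta+\gamma. \tag{A.6}$$

*Step 5: the endowment.* Define
$$\hat Y=(Y+\varepsilon Z')\mathbf 1_{[0,\tau)}+\check Y\mathbf 1_{[\tau,T]},\qquad\hat c=I(\hat Y),\qquad\xi=\int_{[0,\tau)}\hat c\,d\mu+w .$$
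Let $f$ equal $\hat c$ before $\tau$, and $w$ at $\tau$. It satisfies the hypothesis of (A.4), by (A.6) and because $\hat c\le I(\varepsilon Z')$ before $\tau$. In particular, $\xi$ is bounded.

We check that $\xi$ is bounded away from zero. On $\{\tau>\delta\}$, the plan $\hat c=I((1+\varepsilon)Z^0)$ is bounded away from zero on $[0,\delta]$. On $\{\tau\le\delta\}$, the variable $\zeta=(1+\varepsilon)Z_\tau^0$ is bounded. There, for a large constant $M$,
$$\mathbb E_\tau\int_\tau\mathbf 1_{\{\check Y>M\}\cup\{Z^0<1/M\}}\le\zeta/M+\Theta_\tau M^{-p}\le\tfrac12\mu([\delta,T]).$$
Then (A.5), with $Z=Z^0$, gives $w\ge I(M)\mu([\delta,T])/(2MZ^0_\tau)$. Thus $\xi$ is an endowment.

*Step 6: optimality.* By (A.5), $\hat c$ satisfies (3.2). Let $c$ be any plan satisfying (3.2). Paste the density $(Z^k+\varepsilon Z')/(1+\varepsilon)$ at $\tau$ with an arbitrary $Z\in\mathcal Y^{\mathcal M}$. Since $\xi$ is $\mathcal F_\tau$-measurable, (3.2) becomes
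$$\mathbb E\Big[\int_{[0,\tau)}(Z^k+\varepsilon Z')c\,d\mu+(Z^k_\tau+\varepsilon Z'_\tau)\int_\tau\frac Z{Z_\tau}c\Big]\le\mathbf m\big((Z^k+\varepsilon Z')f\big).$$
By (A.4) and the definition of $w$, the right-hand side tends to $\mathbb E\int\hat Y\hat c\,d\mu<\infty$. On the left apply Fatou's lemma, first in $k$ and then along a sequence with $\zeta Z/Z_\tau\to\check Y$. This gives $\mathbb E\int\hat Yc\,d\mu\le\mathbb E\int\hat Y\hat c\,d\mu$.

Now $U(\hat c)=V(\hat Y)+\hat Y\hat c$ is integrable, and $U(c)\le U(\hat c)+\hat Y(c-\hat c)$. So $\hat c$ is optimal for $\xi$.

*Step 7: the compensator.* Pass to the RCLL version of $\hat Y$ from Section 3.1. By right-continuity it equals $Y+\varepsilon Z'$ on $[0,\tau)$. We claim that $\hat Y_\tau=\zeta$ on $\{\tau\in\mathbb T\}$. If $\tau=T\in\mathbb T$, this follows from the definition of $\mathcal H$.

On $\{\tau<T\}$, the $\mu$-average of $\check Y$ over $[\tau,(\tau+1/j)\wedge T)$ has conditional mean at most $\zeta$. Letting $j\to\infty$ gives $\hat Y_\tau\le\zeta$. Conversely, apply Lemma A.3 to $\hat Y$ and the plans $\hat c\wedge j$. Together with (A.5), this gives
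$$\zeta w=\mathbb E_\tau\int_\tau\hat Y\hat c\le\hat Y_\tau w.$$
Since $w>0$ on $\{\tau<T\}$, the claim follows. Therefore
$$(\hat Y-Y-\varepsilon Z')_{t\wedge\tau}=(\eta-Y_\tau)\mathbf 1_{\{t\ge\tau\}},\qquad t\in\mathbb T.$$

On $\mathbb T$, the process $(A-\hat A)_{\cdot\wedge\tau}$ is thus the dual predictable projection of the right-hand side. By (A.3), it is nondecreasing, with expected total variation below $\varepsilon$. On $\{\tau=T\}$ we also have $\sup_{\mathbb T}|\hat Y-Y|\le\varepsilon\sup Z'$, and $\mathbb P[\varepsilon\sup Z'>\sqrt\varepsilon]\le\sqrt\varepsilon$. Letting $\varepsilon\downarrow0$ proves (ii). ∎

### A.5. The Euler equation

We prove (iii). The implication (b)⇒(a) follows from (i), and (a)⇒(d) is immediate.

**(d)⇒(a).** Suppose that $Y\in\mathcal Y^{\mathcal D}$ has a nonzero compensator on $\mathbb T$. Then $Y_0>0$, and $Y/Y_0\in\mathcal Y^{\mathcal D}$ by (i). By (ii), some optimal marginal utility has a nonzero compensator on $\mathbb T$.

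**(a)⇒(b).** Replacing $\mathbb P$ by an equivalent measure divides each $Y^{\mathbb Q}$ by the density process, and preserves both (a) and (b). So assume $\mathbb P\in\mathcal M$. For a large enough clock, write $S=S_0+M-\int k\,d\nu$. Here $k\in\mathcal K^*$, and $M$ is a locally bounded local martingale with $d\langle M\rangle=\mathsf q\,d\nu$. Suppose that (b) fails.

If $\Gamma$ meets $\mathbb T$ with positive probability, take a predictable time $\rho$, finite with positive probability, whose graph lies in $\Gamma\cap\mathbb T$. The process $Y=\mathbf 1_{[0,\rho)}$ has drift $(0,k)$ before $\rho$. At $\rho$ it has $a>0$ and $b=0$, and $0\in G_\rho$. By (i), $Y\in\mathcal Y^{\mathcal D}$, contradicting (a).

Otherwise, there is a non-null predictable set $\Lambda\subseteq\mathbb T\times\Omega$ on which $\emptyset\ne G\subseteq\operatorname{conv}\operatorname{supp}F^S$. Let $g$ be the point of $G$ nearest the origin; it is predictable. Let $\mathsf p$ be the orthogonal projection onto $\ker\mathsf q$. Then $\mathsf p\cdot M=0$, so $\mathsf p(\Delta S+k\Delta\nu)=0$. Hence $\mathsf p(g+k\Delta\nu)=0$ a.e. on $\Lambda$, and there is a predictable $\psi$ with $\mathsf q\psi=g+k\Delta\nu$ a.e. on $\Lambda$.

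Choose a predictable $\kappa$, positive on $\Lambda$ and zero elsewhere. Take it so small that $\kappa$ and $\kappa\psi$ are bounded, and that the jumps of $\Xi=-\kappa\psi\cdot M-\int\kappa\,d\nu$ exceed $-1$. Put $Y=\mathcal E(\Xi)$. Then $N=Y_-\cdot(S+[\Xi,S])$, and $[\Xi,S]$ has drift rate $-\kappa\mathsf q\psi+\kappa k\Delta\nu=-\kappa g$. Thus
$$(a,b)=Y_-(\kappa,\ \kappa g+k)\in\mathcal C(G).$$
Again (i) contradicts (a).

For the last two implications, fix any $Z^0\in\mathcal Y^{\mathcal M}$. Let $\mathcal Y_s^{\mathcal M}$ consist of the densities that agree with $Z^0$ on $[0,s]$. The ratios in (c) have conditional mean one given $\mathcal F_s$. Truncating $Z_s^0$ shows that their uniform integrability is equivalent to that of $\{Z_{\sigma_n}:Z\in\mathcal Y_s^{\mathcal M}\}$.

**(a)⇒(c).** The set $\mathcal Z=\{Y\in\mathcal Y^{\mathcal D}:Y=Z^0\text{ on }[0,s)\}$ is convex, closed and bounded in $\mathbb L^0_+(\lambda\otimes\mathbb P)$. Fix $t\in\mathbb T$ and $\varepsilon>0$. Let $\mathcal A$ be the convex set of progressively measurable $c\ge0$ with $\int c\,d\lambda=1$ and $\mathbb E\int_0^tc_u\,du\le\varepsilon$.

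For each $Y\in\mathcal Z$, (a) gives a stopping time $\rho\le t$ with $\mathbb P[\rho<t]\le\varepsilon$ and $\mathbb E[Y_\rho]=1$. Spread a unit of consumption uniformly over $[\rho,(\rho+1/j)\wedge T)$, or place it at $T$ if $\rho=T$. For large $j$, Fatou's lemma shows that this $c\in\mathcal A$ has $\mathbb E\int Yc\,d\lambda>1-\varepsilon$.

So the closed convex sets $\{Y\in\mathcal Z:\mathbb E\int Yc\,d\lambda\le1-\varepsilon\}$, $c\in\mathcal A$, have empty intersection. By [Zit10, Theorem 3.1], closed convex subsets of a closed, convex and bounded set in $\mathbb L^0_+$ have a common point whenever every finite subfamily does. Hence finitely many of our sets have empty intersection. Finite-dimensional separation now gives one $c\in\mathcal A$ with
$$\mathbb E\int Yc\,d\lambda\ge1-\varepsilon\quad\text{for all }Y\in\mathcal Z.$$

Put $\tau_v=\inf\{r:\int_0^rc_u\,du\ge v\}\wedge T$. Then
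$$\mathbb E\int Yc\,d\lambda=\int_0^1\mathbb E[Y_{\tau_v}]\,dv\le\tfrac12+\tfrac12\mathbb E[Y_{\tau_{1/2}}].$$
Thus $\mathbb E[Y_{\tau_{1/2}}]\ge1-2\varepsilon$ for all $Y\in\mathcal Z$, and $\mathbb P[\tau_{1/2}<t]\le2\varepsilon$.

Carry this out with $\varepsilon=2^{-j}$ and dates $t_j\uparrow T$ in $\mathbb T$, taking $t_j=T$ if $T\in\mathbb T$. Call the resulting stopping times $\tau^j$, and put $\sigma'_n=\inf_{j\ge n}\tau^j$. Then $\mathbb P[\sigma'_n<t_n]\to0$, and $\mathbb E[Y_{\sigma'_n}]=1$ for all $Y\in\mathcal Z$.

Every weak\* limit point $\mathbb Q$ of measures with densities in $\mathcal Y_s^{\mathcal M}$ has $Y^{\mathbb Q}\in\mathcal Z$. By (P2), it is countably additive on $\mathcal F_{\sigma'_n}$. So $\{Z_{\sigma'_n}:Z\in\mathcal Y_s^{\mathcal M}\}$ is relatively weakly compact in $\mathbb L^1$, hence uniformly integrable. Take $\sigma_n=\sigma'_n\vee s$.

**(c)⇒(a).** Let $Y\in\mathcal Y^{\mathcal D}$. Averaging with $Z^0$, we may assume $Y>0$. Take $Z^k\to Y$ as in Lemma A.1(c), with $m=\lambda$, and let $s\in(0,T)$ be a date of a.s. convergence. The pasted densities $Z^0_{\cdot\wedge s}Z^k_{\cdot\vee s}/Z^k_s\in\mathcal Y_s^{\mathcal M}$ converge to $\tilde Y=Z^0_{\cdot\wedge s}Y_{\cdot\vee s}/Y_s$.

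By (c), Komlós's lemma and uniform integrability, forward convex combinations of them converge in $\mathbb L^1$ at every $\sigma_n$. By Doob's inequality, these combinations converge to a local martingale, uniformly in probability on $[0,t]$ for each $t\in\mathbb T$. The limit must be $\tilde Y$. Hence $A$ is constant on $\mathbb T\cap[s,T]$. Letting $s\downarrow0$ completes the proof of Theorem 3.2. ∎
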